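\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Weak Scattering Lets Thompson Sampling Exploit Sparsity: Regret and Lock-On Time for Hybrid-Field RIS Beamforming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconfigurable intelligent surface (RIS) with $N$ elements is observed through one scalar per slot, so beamforming over a short coherence block has to use channel sparsity. Thompson sampling with a sparse prior performs well in simulations, yet with an exactly sparse prior it can need order $N$ slots. We show that weak diffuse scattering removes this failure. Let the cascaded channel be a specular vector with any prior of finite power, plus independent white Gaussian scattering of variance $\epsilon^2$, and let the policy sample the exact posterior. Its Bayesian received-power regret over $T$ slots, divided by $N^2$, is at most $(1+\sigma^2/(N\epsilon^2))I+\epsilon^2T$, up to factors set by the peak and fading statistics of the channel entries. Here $\sigma^2$ is the noise variance and $I$ is the mutual information between the specular vector and the channel. For $L$ hybrid near/far-field paths with Gaussian gains, $I=O(L\log(N/\epsilon))$, with no grid or separation condition. We also find the exact learning time. For fixed $\epsilon$, $\sigma^2/N\to\nu<\infty$, and a fixed number $L$ of independent equal-power paths spread evenly over $M$ angle-range cells, the estimation error drops from one to zero at slot $L\log M/\log(1+\beta/(\epsilon^2+\nu))$ as $N\to\infty$, for an explicit $\beta<1$. Random probing obeys the same law with $\beta=1$. In this model, implicit channel learning therefore matches the order of compressive training but has a strictly worse constant.
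\end{abstract}

\section{Introduction}

An RIS with $N$ elements can deliver a power gain of order $N^2$, but only after its phases have been matched to the cascaded channel. The surface has no receiver, and each configuration reveals a single linear measurement of that channel. When a coherence block has far fewer than $N$ slots, most of the gain is out of reach unless the controller uses the structure of the propagation. At high frequencies, this structure consists of a few strong paths, each in the near or far field of the surface \cite{cui}.

Xu, Chen and Kam \cite{xu} proposed to dispense with a training phase. Their controller draws a channel from its posterior, aligns the RIS to the draw, and sends both pilots and data through the resulting beam. With a sparse prior on an angle-distance dictionary and $N=100$, their simulations approach the perfect-knowledge rate of a line-of-sight (LOS) link in about ten time blocks. Their analysis, however, concerns an unstructured Gaussian prior, and its sublinear regret bounds assume that the beams excite all $N$ directions. Related bandit schemes for near-field training and tracking appear in \cite{liu1,liu2}. Two questions behind this approach remain. Does Thompson sampling exploit sparsity? If so, does it lose less than estimating first and optimizing afterwards?

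Bandit theory gives reason to doubt the first point. General regret bounds for linear Thompson sampling grow polynomially with the dimension \cite{rv16,dong,zhu}. Russo and Van Roy \cite{rv18} showed that this can be a real defect: under a sparse prior, Thompson sampling may test one hypothesis per slot. Known guarantees for horizons shorter than the dimension rely on deliberate exploration \cite{hao20,hao21}, or on fresh random contexts in every round \cite{chak,smooth}. An RIS has no such contexts.

This paper shows that the defect is fragile. We add a white diffuse component to the channel, as in a Rician model, and leave the algorithm unchanged. In the first $t\ll N$ slots, almost none of this component can be learned. Every posterior draw therefore contains a nearly fresh copy of it, which scatters a little of the beam into all directions. The true diffuse component also interferes with the measurements. Both effects scale with $\epsilon^2$, so their ratio stays of order one until $N\epsilon^2$ reaches the noise floor.

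There are two obstacles to a proof. First, the beams depend on all earlier observations, so the scattered energy might miss exactly those directions that are still uncertain. Second, the posterior is a continuous mixture over highly coherent near-field atoms, and it generates its own future measurements. An exact threshold requires control of this feedback up to the moment when the posterior collapses. Our contributions, all for exact sampling under a well-specified prior, are as follows.

\begin{itemize}
\item We bound the regret by the mutual information between the specular component and the channel, plus a term of order $\epsilon^2$ per slot (Theorem~\ref{thm:regret}). The specular prior is arbitrary, and no excitation condition is assumed. The bound depends on two statistics of the channel amplitudes.
\item For Gaussian path gains and $\epsilon^2\ge\sigma^2/N$, the cost of learning a cascade of $L_b$ and $L_u$ off-grid paths is $L_b+L_u$ slots up to logarithmic factors (Corollary~\ref{cor:hybrid}). The cascade itself contains $L_bL_u$ paths.
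\item For fixed $\epsilon$ and a fixed number of independent, evenly spread, equal-power paths, we prove an all-or-nothing law with an explicit lock-on time (Theorem~\ref{thm:lock}). It gives the leading term of the rate regret over blocks of length $O(\log N)$. Once the block is long enough, random probing followed by phase alignment is strictly better (Corollary~\ref{cor:exact}).
\end{itemize}

Several ideas come from earlier work. Charging regret to information is due to \cite{rv16}, and the link between action-set curvature and exploration appears in \cite{banerjee,abeille}. Perturbing an instance to remove a worst case is the idea of smoothed analysis, applied to bandit contexts in \cite{kannan,smooth}; here the unknown parameter is perturbed, and only once. Reeves, Xu and Zadik \cite{rxz} proved an all-or-nothing law for sparse regression with an independent Gaussian design. Our random-probing benchmark is the analogue of their result, and Lemma~\ref{lem:spread} adapts their conditional second-moment idea. Exact regret curves for Thompson sampling are known for Gaussian priors with random candidate arms \cite{singhvi}. We know of no earlier sharp sparse-recovery threshold for measurements chosen by Thompson sampling.

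Section II sets up the model and Section III describes the policy. Section IV gives the regret bound, Section V gives the lock-on time, and Section VI concludes. Proofs are in the appendices.

\section{System Model and Bayesian Bandit Formulation}

\subsection{System Model}

We use the single-antenna link of \cite{xu}. In slot $t$, the RIS applies a vector $b_t\in\mathbb C^N$ with unit-modulus entries. With $x_t=b_t^*$, the pilot observation is
\[
y_t=x_t^\HH h+\xi_t,\qquad \xi_t\sim\CN(0,\sigma^2),\quad\sigma>0,
\]
with independent noise. The cascaded channel is constant over the block and has the form
\begin{equation}\label{eq:model}
h=v+\epsilon z,\qquad z\sim\CN(0,I_N).
\end{equation}
The specular component $v$ is independent of $z$ and has a known prior with $\E\|v\|^2<\infty$. Unless stated otherwise, $\epsilon>0$. Put
\[
s^2=\sigma^2+N\epsilon^2,\qquad \Lambda=\frac{s^2}{N\epsilon^2}=1+\frac{\sigma^2}{N\epsilon^2}.
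\]

For a uniform linear array, a path is described by the atom
\[
[a(\omega,\chi)]_n=e^{j(\omega n+\chi n^2)},\qquad n=0,\dots,N-1 .
\]
At half-wavelength spacing $d_0$, a source with direction sine $\vartheta$ and range $r$ has $\omega=-\pi\vartheta$ and $\chi=\pi d_0(1-\vartheta^2)/(2r)$. The far field is $\chi=0$, and ranges beyond the Fresnel distance give $0\le\chi\le4N^{-3/2}$.

\subsection{Bandit Beamforming and Regret}

Let $\F_t$ contain the observations and the policy's random draws through slot $t$. The largest possible received power is $\|h\|_1^2$. As in \cite{xu}, the received-power regret and the rate regret are
\[
\mathcal R_T=\sum_{t=1}^T\E\big[\|h\|_1^2-|x_t^\HH h|^2\big],\qquad
\mathcal R_T^{\rm rate}=\sum_{t=1}^T\E\big[\mathsf r(\|h\|_1^2)-\mathsf r(|x_t^\HH h|^2)\big],
\]
where $\mathsf r(P)=\eta\log_2(1+P/\sigma^2)$ and $\eta$ is the payload fraction. When the entries of $h$ are of order one, $\mathcal R_T/N^2$ measures the regret in lost slots.

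We write $\ph(w)=w/|w|$, applied entrywise, with $\ph(0)=1$. Information is measured in nats, and $C,c$ denote positive constants that may change from line to line.

\section{Thompson Sampling with a Structured Posterior}

\subsection{Posterior and RIS Configuration}

Let $X_t=[x_1,\dots,x_t]$, $K_t=\sigma^2I_t+\epsilon^2X_t^\HH X_t$ and $r_t(v)=y_{1:t}-X_t^\HH v$. Given $v$ and $\F_t$, the channel has law $\CN(\mu_t(v),\Sigma_t)$, where
\begin{align}
\Sigma_t&=(\epsilon^{-2}I_N+\sigma^{-2}X_tX_t^\HH)^{-1}=\epsilon^2I_N-\epsilon^4X_tK_t^{-1}X_t^\HH,\label{eq:Sigma}\\
\mu_t(v)&=\Sigma_t(\epsilon^{-2}v+\sigma^{-2}X_ty_{1:t})=v+\epsilon^2X_tK_t^{-1}r_t(v).\label{eq:mu}
\end{align}
Given $v$, the past and $x_t$, the next observation has law $\CN(x_t^\HH\mu_{t-1}(v),s_t^2)$, where $s_t^2=\sigma^2+x_t^\HH\Sigma_{t-1}x_t\le s^2$. This likelihood updates the posterior of $v$.

In slot $t$, \emph{Thompson sampling} draws $v'$ from the posterior of $v$, draws $h'\sim\CN(\mu_{t-1}(v'),\Sigma_{t-1})$, and plays $x_t=\ph(h')$. For $v=0$ and $\epsilon=1$ this is Algorithm 1 of \cite{xu}. Their Algorithm 2 applies the same rule to a Gaussian approximation of a sparse posterior. We analyze the exact posterior.

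Under any policy, the innovations decomposition and (\ref{eq:mu}) give
\begin{equation}\label{eq:E}
E_t(v):=r_t(v)^\HH K_t^{-1}r_t(v)=\sum_{i\le t}\frac{|y_i-x_i^\HH\mu_{i-1}(v)|^2}{s_i^2},
\qquad\|\mu_t(v)-v\|^2\le\epsilon^2E_t(v).
\end{equation}
At the true $v$, the terms of this sum are independent unit exponentials.

\subsection{Failure without Scattering}

The sparse example of \cite{rv18} takes the following form for an RIS.

\begin{prop}[\textbf{Beam Sweeping}]\label{prop:fail}
Let $\epsilon=0$ and let $v$ be uniform on the $N$ atoms $a(2\pi m/N,0)$. For every $\sigma>0$ and $T<N$, Thompson sampling has $\mathcal R_T\ge N^2T/2$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Thus a single path, with only $\log N$ nats of uncertainty, can cost order $N$ slots at any signal-to-noise ratio (SNR).

\section{Performance Analysis}

\subsection{Excitation by Phase Alignment}

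The first lemma says that a beam aligned to a Gaussian draw cannot hold a null in a prescribed direction.

\begin{lem}[\textbf{Anti-Nulling Inequality}]\label{lem:null}
Let $g\sim\CN(\mu,\Sigma)$ with $\Sigma\succ0$, let $\Delta\in\mathbb C^N$, and put $f=\Delta^\HH\ph(g)$. For every $s>0$,
\[
\E\Big[\one\{|f|\le s\}\sum_n\frac{|\Delta_n|^2}{|g_n|}\Big]
\le2^{5/2}s\,\big(\Delta^\HH\Sigma^{-1}\Delta\big)^{1/2}\Big(\E\frac{|f|^2}{s^2+|f|^2}\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:null}.
\end{proof}

The lemma involves $\Sigma$ only through $\Delta^\HH\Sigma^{-1}\Delta$. The direction that distinguishes two hypotheses $v$ and $v''$ in slot $t$ is
\begin{equation}\label{eq:Delta}
\Delta=\mu_{t-1}(v)-\mu_{t-1}(v'')=\epsilon^{-2}\Sigma_{t-1}(v-v''),
\qquad\text{so that}\qquad
\Delta^\HH\Sigma_{t-1}^{-1}\Delta\le\frac{\|v-v''\|^2}{\epsilon^2}.
\end{equation}
This inequality holds for every history. It is the reason that no excitation condition is needed.

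Let $\mathcal I_t=I(v;\F_t\mid\F_{t-1})$ be the information gained in slot $t$. The history depends on $v$ only through $h$, so
\begin{equation}\label{eq:chain}
\sum_{t\ge1}\mathcal I_t\le I(v;h).
\end{equation}

\begin{lem}[\textbf{One-Slot Information Bound}]\label{lem:info}
Let $(v,h)$ be the truth, $(v',h')$ the draw in slot $t$, and $(v'',h'')$ a further posterior draw, so that the three pairs are i.i.d.\ given $\F_{t-1}$. With $\Delta$ as in (\ref{eq:Delta}) and $\mathcal N=\{|\Delta^\HH x_t|\le s\}$,
\[
\PP(\mathcal N^c)\le16\,\mathcal I_t,\qquad
\frac1N\E\Big[\one_{\mathcal N}\sum_n\frac{|\Delta_n|^2}{|h'_n|}\Big]\le16\Big(\Lambda\,\mathcal I_t\,\frac{\E\|v-v''\|^2}{N}\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:null}.
\end{proof}

\subsection{Regret for an Arbitrary Specular Prior}

We use a peak level $B>0$ and a fading index $\varkappa$ that satisfy
\begin{equation}\label{eq:Bk}
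\frac1N\sum_n\E(|h_n|-B)_+^2\le\epsilon^2,\qquad\varkappa=\frac1N\sum_n\E\frac1{|h_n|}.
\end{equation}
Both are finite under (\ref{eq:model}). Any almost sure bound on $\|v\|_\infty$ is a valid $B$.

\begin{thm}[\textbf{Regret Bounded by Information}]\label{thm:regret}
There is a universal constant $C$ such that, for every prior on $v$ with $\E\|v\|^2<\infty$, all $\epsilon,\sigma>0$ and all $N,T$, Thompson sampling satisfies
\begin{equation}\label{eq:main}
\frac{\mathcal R_T}{N^2}\le C\Big[B^2\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)I(v;h)+(1+B\varkappa)\,\epsilon^2T\Big].
\end{equation}
The same bound holds for the cumulative estimation error $N^{-1}\sum_{t\le T}\E\|h-\E[h\mid\F_{t-1}]\|^2$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

The first term is the cost of learning $v$, and it does not grow with $T$. The second is the gain forgone on the diffuse component. Since $\mathsf r$ is concave with $\mathsf r(0)=0$, we have $\mathsf r(P_*)-\mathsf r(P)\le(P_*-P)\mathsf r(P_*)/P_*$ for $P\le P_*$, and $\mathsf r(P_*)/P_*$ is decreasing. Hence, for every $A>0$,
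\[
\mathcal R_T^{\rm rate}\le\mathsf r(A^2N^2)\Big[\frac{\mathcal R_T}{A^2N^2}+T\,\PP(\|h\|_1<AN)\Big].
\]

\subsection{Hybrid Near/Far-Field Channels}

\begin{cor}[\textbf{Off-Grid Sparse Channels}]\label{cor:hybrid}
Let $N\ge2$ and $0<\epsilon\le1$. The following bounds hold with a universal $C$.

(a) If $v=\phi\,a(\omega,\chi)$ with $|\phi|=1$ and $(\phi,\omega,\chi)$ has any law, then
\[
\mathcal R_T/N^2\le C\big[\Lambda\log(N/\epsilon)+\epsilon^2T\big].
\]

(b) Let $v=v_b\odot v_u$, where $v_b$ and $v_u$ are sums of $L_b$ and $L_u$ atoms and $L_b+L_u\le N$. Let the gains be independent circular Gaussians with total variance one on each link. Let the angles and ranges have any joint law that is independent of the gains. Then
\[
\mathcal R_T/N^2\le C\big[(L_b+L_u)\Lambda\log^2(2/\epsilon)\log(N/\epsilon)+\epsilon^2\log(2/\epsilon)\,T\big].
\]
\end{cor}
\begin{proof}
See Appendix~\ref{app:cor}.
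\end{proof}

Fix $\sigma$ and take the prior of Proposition~\ref{prop:fail}. Without scattering, order $N$ of the first $N$ slots are lost. With $\epsilon^2=\sigma^2/N$, a vanishing fraction of the channel power, only $O(\log N)$ slots are lost. The term $\epsilon^2T$ is unavoidable in short blocks.

\begin{prop}[\textbf{Diffuse Loss of Every Policy}]\label{prop:floor}
If $|v_n|=1$ for all $n$ and $T\le N/4$, then every policy has $\mathcal R_T\ge\epsilon^2N^2T/15$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

If the physical channel is purely specular, as in the sparse simulations of \cite{xu}, the controller can supply the scattering itself. It draws $z$ once, adds $\epsilon x_t^\HH z$ to each pilot, and runs Thompson sampling for (\ref{eq:model}) without otherwise using $z$. Replacing $h$ by $v$ changes $\|h\|_1$ and $|x_t^\HH h|$ by at most $\epsilon\|z\|_1$. Corollary~\ref{cor:hybrid} then holds for the physical channel with $6\epsilon T$ added to the right-hand sides.

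\section{Exact Lock-On Time in Hybrid Near/Far-Field Propagation}

\subsection{The Multipath Prior}

Partition the $(\omega,\chi)$ domain into cells of size $N^{-1}\times N^{-2}$, the resolution of the aperture. Let
\begin{equation}\label{eq:paths}
v=\frac1{\sqrt L}\sum_{l=1}^L\phi_l\,a(\omega_l,\chi_l),\qquad|\phi_l|=1,
\end{equation}
where the triples $(\phi_l,\omega_l,\chi_l)$ are i.i.d. We call the prior \emph{regular with $M$ cells} if, for a constant $C_0$ independent of $N$,
\begin{itemize}
\item $0\le\chi_l\le C_0N^{-3/2}$;
\item $(\omega_l,\chi_l)$ occupies $M$ cells, each with probability at most $C_0/M$;
\item $\omega_l$ falls in any arc of length $1/N$ with probability at most $C_0/N$.
\end{itemize}
A uniform far-field $\omega$, on or off the Fourier grid, is regular with $M\asymp N$. The uniform law on the whole strip is regular with $M\asymp N^{3/2}$. So is the uniform law on the energy-focusing dictionary of \cite{xu}, whose spacings are constant multiples of $N^{-1}$ in $\omega$ and $N^{-2}$ in $\chi$.

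Let $z_0\sim\CN(0,1)$, and let $S=L^{-1/2}\sum_le^{j\Theta_l}$ with independent uniform angles. Define
\[
m(w)=\E\ph(w+\epsilon z_0),\qquad\beta=1-\E|m(S)|^2,\qquad
A_{\rm TS}=\E[\overline{m(S)}S],\qquad A_*=\E|S+\epsilon z_0|.
\]
For $w\ne0$, $m(w)$ is a positive multiple of $w$ with modulus below one. Hence $0<\beta<1$ and $A_{\rm TS}>0$. The number $\beta$ is the fraction of the beam's energy that is scattered.

\subsection{The All-or-Nothing Law}

Let $\mathsf e_t=N^{-1}\E\|v-\E[v\mid\F_{t-1}]\|^2$ be the estimation error at the start of slot $t$.

\begin{thm}[\textbf{Lock-On Time}]\label{thm:lock}
Fix $L$, $\epsilon>0$ and $\delta\in(0,1)$. Let $N\to\infty$ with $\sigma$ bounded away from zero and $\sigma^2/N\to\nu\in[0,\infty)$. Let the prior (\ref{eq:paths}) be regular with $M$ cells, and put
\[
\gamma=\frac{\beta}{\epsilon^2+\nu},\qquad T_{\rm TS}=\frac{L\log M}{\log(1+\gamma)}.
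\]

(a) Under Thompson sampling, uniformly for $t\le(1-\delta)T_{\rm TS}$, we have $\mathsf e_t\to1$ and $y_t/s\to\CN(0,1+\gamma)$ in law. In particular, $|x_t^\HH h|^2=O_P(N)$.

(b) Under Thompson sampling, uniformly for $(1+\delta)T_{\rm TS}\le t\le\sqrt N$, we have $\mathsf e_t\to0$ and $x_t^\HH h/N\to A_{\rm TS}$ in probability.

(c) If the RIS instead uses i.i.d.\ uniform phases, the limits of $\mathsf e_t$ in (a) and (b) hold with $T_{\rm TS}$ replaced by
\[
T_{\rm RP}=\frac{L\log M}{\log\big(1+1/(\epsilon^2+\nu)\big)}<T_{\rm TS}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lock}.
\end{proof}

The geometry enters only through $\log M$. Uniform uncertainty over the whole hybrid field therefore takes $3/2$ times as long to resolve as far-field uncertainty. Refining a regular dictionary within its cells, even to a continuum, has no first-order cost in slots.

For one path, expanding $m(1)$ gives $\beta=\epsilon^2/2+o(\epsilon^2)$. At a fixed per-element SNR we have $\nu=0$, and
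\[
\frac{T_{\rm TS}}{\log M}\longrightarrow\frac1{\log(3/2)}\qquad\text{as }\epsilon\to0 .
\]
Here $N\to\infty$ is taken first. A strongly LOS-dominant link is thus learned at $\log(3/2)$ nats per slot, whatever the SNR. Also, $\beta\le\E|\ph(1+\epsilon z_0)-1|^2\le4\epsilon^2$ for $L=1$, so $T_{\rm TS}\ge\frac14(1+\nu/\epsilon^2)\log M$. The factor $\Lambda$ in Theorem~\ref{thm:regret} therefore cannot be improved in order.

\subsection{Implicit Learning versus Explicit Training}

\begin{cor}[\textbf{Leading Regret Terms}]\label{cor:exact}
In the setting of Theorem~\ref{thm:lock}, let $T=O(\log N)$. Thompson sampling has
\begin{align*}
\mathcal R_T&=N^2\big[A_*^2T-A_{\rm TS}^2(T-T_{\rm TS})_++o(\log N)\big],\\
\mathcal R_T^{\rm rate}&=\eta\log_2N\,\big[\min(T,T_{\rm TS})+o(\log N)\big].
\end{align*}
Random probing for a suitable $(1+o(1))T_{\rm RP}$ slots, followed by alignment to the posterior mean of $v$, has rate regret $\eta\log_2N\,[\min(T,T_{\rm RP})+o(\log N)]$.
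\end{cor}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Both schemes carry data in every slot. For $T_{\rm TS}\le T=O(\log N)$, the ratio of their rate regrets tends to $T_{\rm TS}/T_{\rm RP}>1$. For $L=1$ and $\nu=0$, this ratio is unbounded as $\epsilon\to0$. Before lock-on, Thompson sampling points a fraction $1-\beta$ of its energy at paths that do not exist, and to first order this energy yields neither information nor rate.

\section{Conclusion}

White diffuse scattering at the noise floor is enough for Thompson sampling to learn a sparse hybrid-field channel at a cost that is linear in the number of paths and polylogarithmic in $N$. For evenly spread equal-power paths and fixed scattering power, learning occurs at an explicit time, which is later than that of random probing.

The results assume exact posterior sampling, which may be expensive when there are many paths. They do not cover the hyperparameter iterations of \cite{xu}, and the constant in Theorem~\ref{thm:regret} is not optimized. We do not claim that random probing is optimal among adaptive policies. The exact learning curve for unequal path powers remains open.

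\appendices

\section{Proofs of Lemmas \ref{lem:null} and \ref{lem:info}}\label{app:null}

Identify $\mathbb C$ with $\mathbb R^2$. The derivative of $\ph$ at $g_n$ is $P_n/|g_n|$, where $P_n$ projects orthogonally to $g_n$. For $\Delta,\Delta'\in\mathbb C^N$, define a real $2\times2$ matrix by
\[
\mathsf H(\Delta,\Delta'):\ \zeta\longmapsto\sum_n\frac{\overline{\Delta_n}\,P_n(\Delta'_n\zeta)}{|g_n|}.
\]
It is real-bilinear in $(\Delta,\Delta')$, and its norm is at most $\sum_n|\Delta_n||\Delta'_n|/|g_n|$. The matrix $\mathsf H(\Delta,\Delta)$ is positive semidefinite, with trace $\sum_n|\Delta_n|^2/|g_n|$.

Let $\psi:\mathbb C\to\mathbb C$ be smooth and bounded, with bounded derivative. Compute the divergence of $\zeta\mapsto\E\psi(\Delta^\HH\ph(g+\zeta\Delta'))$ at zero in two ways, by differentiating the integrand and by differentiating the shifted Gaussian density. This gives the Stein identity
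\begin{equation}\label{eq:stein}
\E\tr\big[D\psi(f)\,\mathsf H(\Delta,\Delta')\big]=2\,\E\,\mathrm{Re}\big[\overline{\psi(f)}\,\Xi\big],\qquad\Xi=\Delta'^\HH\Sigma^{-1}(g-\mu),
\end{equation}
where $\E|\Xi|^2=\Delta'^\HH\Sigma^{-1}\Delta'$. To justify it, first replace $\ph(w)$ by $w/\sqrt{|w|^2+\varepsilon}$. The derivative of this map has norm at most $1/|w|$, and $\E|g_n|^{-1}<\infty$, so dominated convergence applies as $\varepsilon\to0$.

For Lemma~\ref{lem:null}, take $\Delta'=\Delta$ and $\psi(f)=f/\sqrt{s^2+|f|^2}$. The matrix $D\psi(f)$ is symmetric, with smallest eigenvalue $s^2(s^2+|f|^2)^{-3/2}\ge2^{-3/2}s^{-1}\one\{|f|\le s\}$. Applying Cauchy--Schwarz to the right side of (\ref{eq:stein}) proves the lemma.

For Lemma~\ref{lem:info}, put $f=\Delta^\HH x_t$ and $q=\E[|f|^2/(s^2+|f|^2)]$. Given the past and the current draw, let $P_v$ be the law of $y_t$ under $v$, and let $\bar P$ be its posterior average. Then $\mathcal I_t=\E\,\mathrm{KL}(P_v\|\bar P)$. The squared Hellinger distance satisfies
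\[
\int\big(\sqrt{dP_v}-\sqrt{dP_{v''}}\big)^2=2\big(1-e^{-|f|^2/(4s_t^2)}\big)\ge\frac12\,\frac{|f|^2}{s^2+|f|^2}.
\]
Squared Hellinger distance is at most relative entropy. By the triangle inequality through $\bar P$, the left side has mean at most $4\mathcal I_t$. Hence $q\le8\mathcal I_t$ and $\PP(\mathcal N^c)\le2q\le16\mathcal I_t$.

Given $(\F_{t-1},v,v',v'')$, the vector $\Delta$ is fixed and $h'$ is Gaussian with covariance $\Sigma_{t-1}$. Apply Lemma~\ref{lem:null}, then (\ref{eq:Delta}), and average with Cauchy--Schwarz. This bounds the expectation in the second claim by $2^{5/2}(s/\epsilon)(q\,\E\|v-v''\|^2)^{1/2}$. The claim follows from $q\le8\mathcal I_t$ and $s^2/\epsilon^2=N\Lambda$.

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

Fix $t$ and use the three pairs of Lemma~\ref{lem:info}. They are exchangeable, and each has the prior as its marginal law. Put $V_n=|h_n|+|h_n'|+|h_n''|$ and
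\[
D=\frac1N\E\|h-h''\|^2,\qquad Q=\frac1N\E\sum_n\frac{|h_n-h_n''|^2}{V_n}\le\sqrt D .
\]

\emph{Step 1: $Q$ controls $D$.} Write $V_n\le3B+Z_n$, where $Z_n$ is the sum of the three excesses over $B$. By (\ref{eq:Bk}), $\sum_n\E Z_n^2\le9N\epsilon^2$. For $w=|h_n-h_n''|\le V_n$,
\[
w^2\le3Bw^2/V_n+wZ_n\le3Bw^2/V_n+(w^2+Z_n^2)/2 .
\]
The diffuse parts satisfy $\E\|z-z''\|^2\le2N$, because they are conditionally i.i.d. Therefore
\begin{equation}\label{eq:DQ}
D\le6BQ+9\epsilon^2,\qquad\frac1N\E\|v-v''\|^2\le2D+4\epsilon^2\le12BQ+22\epsilon^2 .
\end{equation}

\emph{Step 2: information controls $Q$.} Given $(\F_{t-1},v,v'',v',h')$, the vector $h-h''$ has mean $\Delta$ and covariance $2\Sigma_{t-1}\preceq2\epsilon^2I_N$. On $\mathcal N$ we use $V_n\ge|h_n'|$. On $\mathcal N^c$ we bound the sum in $Q$ by $\sqrt N\|h-h''\|$. Lemma~\ref{lem:info} and (\ref{eq:DQ}) give
\begin{align*}
Q&\le\frac1N\E\Big[\one_{\mathcal N}\sum_n\frac{|\Delta_n|^2}{|h_n'|}\Big]+2\varkappa\epsilon^2+\sqrt{D\,\PP(\mathcal N^c)}\\
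&\le20\sqrt{\Lambda\mathcal I_t(12BQ+22\epsilon^2)}+2\varkappa\epsilon^2
\le2400B\Lambda\mathcal I_t+\frac{12BQ+22\epsilon^2}{24B}+2\varkappa\epsilon^2 .
\end{align*}
Rearranging,
\begin{equation}\label{eq:QI}
BQ\le4800B^2\Lambda\mathcal I_t+(2+4B\varkappa)\epsilon^2 .
\end{equation}

\emph{Step 3: $Q$ controls the regret.} For complex $a,b$ we have $|a-b|\ge\frac12(|a|+|b|)|\ph a-\ph b|$. Hence
\[
R:=\|h\|_1-\mathrm{Re}\,x_t^\HH h=\frac12\sum_n|h_n||\ph h_n-\ph h_n'|^2\le2\sum_n\frac{|h_n-h_n'|^2}{|h_n|+|h_n'|}\le2\|h-h'\|_1 .
\]
In particular, $\E R^2\le4N^2D$. Next, for nonzero complex $a,b,w$,
\[
\frac{|a-b|^2}{|a|+|b|}\le3\,\frac{|a-b|^2+|a-w|^2}{|a|+|b|+|w|}.
\]
This is immediate if $|w|\le2(|a|+|b|)$. Otherwise $|a-w|\ge|w|/2$, and the right side is at least $|w|/2\ge|a|+|b|$. By exchangeability, $\E R\le12NQ$.

Finally, $\|h\|_1\le NB+W$, where $W=\sum_n(|h_n|-B)_+$ has $\E W^2\le N^2\epsilon^2$. Thus
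\[
\E\big[\|h\|_1^2-|x_t^\HH h|^2\big]\le2\E[\|h\|_1R]\le2NB\,\E R+\E W^2+\E R^2\le N^2(48BQ+37\epsilon^2).
\]
Insert (\ref{eq:QI}), sum over $t$, and use (\ref{eq:chain}). The estimation error in slot $t$ equals $D/2$, so its bound follows from (\ref{eq:DQ}) in the same way.

\section{Proofs of Corollary \ref{cor:hybrid} and Propositions \ref{prop:fail} and \ref{prop:floor}}\label{app:cor}

\emph{Corollary~\ref{cor:hybrid}.} Let $\hat v$ be a discrete function of the path parameters. Use the chain rule, and compare $\CN(v,\epsilon^2I_N)$ with $\CN(\hat v,\epsilon^2I_N)$. This gives
\begin{equation}\label{eq:quant}
I(v;h)\le H(\hat v)+\E\|v-\hat v\|^2/\epsilon^2 .
\end{equation}
Reduce each $\omega$ and $\chi$ modulo $2\pi$. Round them, and the real and imaginary parts of the gains, to multiples of $\epsilon N^{-5}$. Each rounded number has entropy $O(\log(N/\epsilon))$. Each entry of an atom is $N^2$-Lipschitz in its parameters, and the $\ell_1$ norm of the gains on a link has second moment at most $N$. Hence $\E\|v-\hat v\|^2\le C\epsilon^2$, and $I(v;h)$ is at most $C\log(N/\epsilon)$ per path.

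In case (a), take $B=1$. Splitting at $|h_n|=1/2$ gives $\varkappa\le2+\epsilon^{-2}e^{-1/(4\epsilon^2)}\le4$. In case (b), $v_{b,n}$ and $v_{u,n}$ are independent $\CN(0,1)$ variables. Thus $\PP(|h_n|>w)\le Ce^{-cw}$, and $B=C\log(2/\epsilon)$ is valid. Given $v_{b,n}$, we have $h_n\sim\CN(0,|v_{b,n}|^2+\epsilon^2)$, so $\varkappa\le\sqrt\pi\,\E|v_{b,n}|^{-1}=\pi$. Now apply Theorem~\ref{thm:regret}.

\emph{Proposition~\ref{prop:fail}.} The policy always plays one of $N$ orthogonal atoms. Until it plays $v$, it receives zero power and its run agrees with a run on pure noise, which is independent of $v$. It therefore plays $v$ by slot $t$ with probability at most $t/N$. Hence $\mathcal R_T\ge N^2\sum_{t\le T}(1-t/N)\ge N^2T/2$.

\emph{Proposition~\ref{prop:floor}.} Since $\E[\mu_{t-1}(v)\mid v]=v$, (\ref{eq:E}) gives $\E\|\mu_{t-1}(v)\|^2\le N+\epsilon^2(t-1)$. Hence $\E|x_t^\HH h|^2\le N\E\|\mu_{t-1}(v)\|^2+N\epsilon^2\le N^2+N\epsilon^2t$. Jensen's inequality for the planar vector $(1+\epsilon\,\mathrm{Re}\,z_0,\ \epsilon|\mathrm{Im}\,z_0|)$ gives $(\E|h_n|)^2\ge1+\epsilon^2/\pi$. The regret in slot $t$ is thus at least $\epsilon^2N^2(1/\pi-t/N)\ge\epsilon^2N^2/15$.

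\section{Proof of Theorem \ref{thm:lock}}\label{app:lock}

We show that each slot acts as a Gaussian channel of SNR $\gamma$ while the posterior is spread out, and that such slots keep it spread out until time $T_{\rm TS}$. By then almost all the entropy of the cells has been used up, and (\ref{eq:stein}) completes the argument.

Put $\lambda=\log N$, $n_0=\lfloor(1-\delta)T_{\rm TS}\rfloor$ and $Y_t=y_t/s$. Regularity gives $N/C_0\le M\le CN^{3/2}$, so $T_{\rm TS}\asymp\lambda$. Also $s^2\asymp N$. Constants may depend on $L,\epsilon,\nu,C_0,\delta$, and $N$ is large. Let $\theta$ collect the path parameters, let $\boldsymbol\omega,\boldsymbol\chi\in\mathbb R^L$ be its frequency and chirp vectors, and let $\Pi_t$ be its posterior. Primes on $\theta$ carry over to $v,\boldsymbol\omega,\boldsymbol\chi$. We write $\varphi_V$ for the density of $\CN(0,V)$ and $\|\cdot\|_{\mathbb T}$ for the distance to $2\pi\mathbb Z$.

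\subsection{Exponential Sums and Good Histories}

For $\Gamma=\sum_{n<N}e^{j(\omega n+\chi n^2)}$, the Kusmin--Landau and van der Corput estimates \cite[Theorems 2.1 and 2.2]{gk} give
\begin{equation}\label{eq:sums}
|\Gamma|\le\frac C{\|\omega\|_{\mathbb T}}\quad\text{if }\|\omega\|_{\mathbb T}\ge4N|\chi|,
\qquad\text{and}\qquad|\Gamma|\le C\big(N|\chi|^{1/2}+|\chi|^{-1/2}\big).
\end{equation}
All atoms below have $0\le\chi\le C_0N^{-3/2}$, except those in (\ref{eq:fourier}). Call two atoms \emph{close} if $\|\omega-\omega'\|_{\mathbb T}\le\lambda/N$ and $|\chi-\chi'|\le\lambda/N^2$. Atoms that are not close have inner product $o(N)$. To see this, use the second estimate if $|\chi-\chi'|\ge\sqrt\lambda/N^2$, and the first otherwise.

Call $\theta$ \emph{separated} if no atom is close to two of its paths. This fails with prior probability at most $C\lambda^2/M$. Let $J(\theta,\theta'')\subseteq\{1,\dots,L\}$ index the paths of $\theta$ that are close to some path of $\theta''$. For separated $\theta$,
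\begin{equation}\label{eq:overlap}
\Pi_0\{\theta'':J(\theta,\theta'')=J\}\le(C\lambda^2/M)^{|J|}.
\end{equation}

Call $\theta$ \emph{plausible at $t$} if $E_t(v)\le\lambda^2$. By (\ref{eq:E}), this implies plausibility at earlier times, and the true $\theta$ is plausible at $n_0$ except with probability $2^{n_0}e^{-\lambda^2/2}\le N^{-10}$.

Let $c_1\in(0,1/100]$ be a constant to be chosen, and let $\mathcal K=\{k\in\mathbb Z^L:0<\|k\|_1\le N^{c_1/(4L)}\}$. Then $|\mathcal K|\le CN^{c_1/4}$. Consider three conditions at time $t$:
\begin{itemize}
\item[(G1)] $|Y_t|\le\lambda$, and $|x_i^\HH x_t|\le N/\lambda^5$ for all $i<t$;
\item[(G2)] $\Pi_t\{\theta\text{ is not plausible at }t\}\le1/N$;
\item[(G3)] $\Pi_t\{\|k\cdot\boldsymbol\omega-\omega_0\|_{\mathbb T}\le N^{-1/4}\}\le N^{-c_1}$ for all $k\in\mathcal K$ and $\omega_0\in\mathbb R$.
\end{itemize}
Let $\mathcal G_t\in\F_t$ be the event that they hold at all times up to $t$, with (G1) omitted at time zero. For $k\in\mathcal K$,
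\begin{equation}\label{eq:prior}
\Pi_0\{\|k\cdot\boldsymbol\omega-\omega_0\|_{\mathbb T}\le2N^{-1/4}\}\le CN^{-1/4}.
\end{equation}
Indeed, if $k_l\ne0$ and the other paths are fixed, then $\omega_l$ must lie in one of $|k_l|$ arcs of length $4N^{-1/4}/|k_l|\ge1/N$. Thus $\mathcal G_0$ holds.

\subsection{One Slot under a Good History}

In this subsection $X=X_{t-1}$, $K=K_{t-1}$ and $r=r_{t-1}$. Generate the draw in slot $t$ from $\theta'\sim\Pi_{t-1}$ and fresh $\tilde z\sim\CN(0,I_N)$, $\tilde\xi\sim\CN(0,\sigma^2I_{t-1})$ by
\begin{equation}\label{eq:draw}
g=v'+\epsilon\tilde z,\qquad w=\epsilon^2K^{-1}\big(r(v')-\epsilon X^\HH\tilde z-\tilde\xi\big),\qquad h'=g+Xw .
\end{equation}
This standard construction has the mean (\ref{eq:mu}) and covariance (\ref{eq:Sigma}). Define the linear form $U_t(u)=\ph(g)^\HH u/s$. We call an event \emph{rare} if its conditional probability is at most $N^{-c}$, where $c>0$ may depend on $c_1$.

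\begin{lem}[\textbf{Gaussian Slot}]\label{lem:slot}
Let $t\le n_0$, and condition on a history in $\mathcal G_{t-1}$. The following statements hold uniformly in the history and in the fixed objects named.

(i) Fix $\theta$ plausible at $t-1$. Outside a rare event, $\max_{i<t}|x_i^\HH x_t|\le N/\lambda^5$ and $|x_t^\HH\mu_{t-1}(v)/s-U_t(v)|\le1/\lambda$. The first inequality implies $s_t^2\ge(1-1/\lambda)s^2$.

(ii) Fix at most $4L$ atoms $a_p$. The joint law of the $U_t(a_p)$ is within $o(1)$, in bounded-Lipschitz distance, of the circular Gaussian law with covariances $\E[U(a_p)\overline{U(a_q)}]=\gamma a_q^\HH a_p/N$. For $\theta'$ outside a rare set, $\PP(|U_t(a_p)|>y\mid\theta')\le Ce^{-cy^2}$ for all $y>0$.
\end{lem}

\begin{proof}
Let $f$ be smooth on $\mathbb C$. As a function of $(\Theta_1,\dots,\Theta_L)$, $f(S)$ has Fourier coefficients $\hat f_k$ that decay faster than any power. Hence
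\begin{equation}\label{eq:fourier}
f(v_n')=\E f(S)+\sum_{k\in\mathcal K}\hat f_k\,\Big(\prod_l(\phi_l')^{k_l}\Big)[a_k']_n+O(1/N),\qquad a_k'=a(k\cdot\boldsymbol\omega',k\cdot\boldsymbol\chi').
\end{equation}
Let $a_k''$ be an independent copy of $a_k'$. By (G3) and the first estimate in (\ref{eq:sums}),
\[
\|\E\,a_k'a_k'^\HH\|_F^2=\E|a_k'^\HH a_k''|^2\le N^{2-c_1}+CN^{1/2}.
\]
For fixed $u$ with $\|u\|_\infty\le C$, it follows that $\E|u^\top a_k'|^2\le CN^{2-c_1/2}$, and so
\begin{equation}\label{eq:avg}
\E\Big|\sum_nu_n\big(f(v_n')-\E f(S)\big)\Big|\le CN^{1-c_1/4}.
\end{equation}

Suppose that $|F(\zeta)|\le1+1/|\zeta|$. Then $f(\zeta)=\E F(\zeta+\epsilon z_0)$ is smooth, and (\ref{eq:avg}) remains true with $F(g_n)$ in place of $f(v_n')$. Indeed, given $\theta'$, the differences are independent and centered, and $\E|g_n|^{-3/2}\le C$. The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum Z_n|^{3/2}\le2\sum\E|Z_n|^{3/2}$ for independent centered real $Z_n$. It bounds the extra error by $CN^{2/3}$.

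(i) By (G1), all eigenvalues of $K$ lie in $[s^2/2,2s^2]$. A plausible $\theta$ therefore satisfies
\begin{equation}\label{eq:plaus}
\|K^{-1}r(v)\|_1\le C\lambda^{3/2}N^{-1/2},\qquad\max_{i<t}|x_i^\HH v|\le3s\lambda .
\end{equation}
Use (G2) and the fact that $\epsilon X^\HH\tilde z+\tilde\xi\sim\CN(0,K)$. In the same way, these give $\|Xw\|_\infty\le\|w\|_1\le C\lambda^{3/2}N^{-1/2}$ outside a rare event. For all complex $\zeta\ne0$ and $\varepsilon$,
\[
\ph(\zeta+\varepsilon)=\ph(\zeta)+\frac{\varepsilon}{2|\zeta|}-\frac{\zeta^2\bar\varepsilon}{2|\zeta|^3}+O\big(|\varepsilon/\zeta|^{3/2}\big).
\]
Apply this entrywise to $g+Xw$, and take the inner product with a fixed bounded $u$. The coefficients of $w_i$ and $\bar w_i$ are $\sum_n\bar u_nx_{i,n}/(2|g_n|)$ and $-\sum_n\bar u_n\bar x_{i,n}g_n^2/(2|g_n|^3)$. Both are covered by (\ref{eq:avg}), and the second has $\E f(S)=0$ by rotational symmetry. Also $\sum_n|g_n|^{-3/2}\le N^{1.1}$ outside a rare event. By Markov's inequality, outside a rare event,
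\begin{equation}\label{eq:corr}
|u^\HH(x_t-\ph g)|\le C\lambda^{3/2}N^{-1/2}\Big(\max_{i<t}|u^\HH x_i|+N^{1-c_1/8}\Big)+N^{0.4}.
\end{equation}

Take $u=x_i$ in (\ref{eq:corr}), and apply (\ref{eq:avg}) with $F=\ph$, for which $\E f(S)=0$. This proves the bound on $|x_i^\HH x_t|$. Take $u=v$ and use (\ref{eq:plaus}) to get $|x_t^\HH v/s-U_t(v)|\le N^{-c_1/10}$. Finally, the bound on $|x_i^\HH x_t|$, together with (\ref{eq:Sigma}), (\ref{eq:mu}) and (\ref{eq:plaus}), gives $|x_t^\HH(\mu_{t-1}(v)-v)|\le Cs\lambda^{-7/2}$ and $s^2-s_t^2\le Cs^2\lambda^{-9}$.

(ii) Given $\theta'$, each $U_t(a_p)$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean is $s^{-1}\sum_n\overline{m(v_n')}a_{p,n}$. By (G3), except with probability $4L|\mathcal K|N^{-c_1}$, every $k\cdot\boldsymbol\omega'$ is more than $N^{-1/4}$ from the frequency of every $a_p$. Since $\E m(S)=0$, (\ref{eq:fourier}) and (\ref{eq:sums}) then show that the means are $O(N^{-1/4})$. Hoeffding's inequality gives the tail bound.

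The conditional covariances are $s^{-2}\sum_n(1-|m(v_n')|^2)a_{p,n}\bar a_{q,n}$. By (\ref{eq:avg}), they equal $\gamma a_q^\HH a_p/N+o_P(1)$. The pseudo-covariances are $o_P(1)$ by (\ref{eq:avg}) as well, because $f(\zeta)=\E\ph(\zeta+\epsilon z_0)^2-m(\zeta)^2$ has $\E f(S)=0$. Lindeberg's theorem, applied along subsequences on which the covariances converge, completes the proof.
\end{proof}

\subsection{The Posterior Stays Spread Out}

Let $\mathcal G_t^-$ be the event that $\mathcal G_{t-1}$ holds and (G1) holds at time $t$.

\begin{lem}[\textbf{No Early Concentration}]\label{lem:spread}
There is $c_0>0$, independent of $c_1$, with the following property. Let $\mathcal A$ be a measurable set of pairs $(\theta,\theta'')$ whose sections $\mathcal A_\theta$ satisfy $\Pi_0(\mathcal A_\theta)\le N^{-1/5}$. Then, for large $N$ and $1\le t\le n_0$,
\[
\E\big[\one_{\mathcal G_t^-}\,(\Pi_t\otimes\Pi_t)(\mathcal A)\big]\le N^{-c_0}.
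\]
\end{lem}

\begin{proof}
The left side equals $\E[\one_{\mathcal G_t^-}\Pi_t(\mathcal A_\theta)]$, where $\theta$ is the truth. Put $\kappa=\delta/50$, and fix $\varsigma\in(0,1/2)$ so small that $e^{3\varsigma n_0}\le N^\kappa$ for all large $N$. For $J\subseteq\{1,\dots,L\}$, let $v_J$ be the part of (\ref{eq:paths}) indexed by $J$, and put
\[
V_J=1+\gamma\Big(1-\frac{|J|}L\Big),\qquad
q_J(y,U)=(1-\varsigma)\varphi_{V_J}(y-U)+\frac{\varsigma}{\pi(1+|y|^2)^2}.
\]
Each $q_J(\cdot,U)$ is a probability density. Write $q_{J,i}=q_J(Y_i,U_i(v_J))$, and note that $q_{\emptyset,i}$ depends only on $Y_i$. Let $p_i(\theta'')$ be the conditional density of $Y_i$ under $\theta''$, evaluated at the observed value. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Pi_t(d\theta'')=\frac1{Z_t}\prod_{i\le t}\frac{q_{J,i}}{q_{\emptyset,i}}\ \prod_{i\le t}\frac{p_i(\theta'')}{q_{J,i}}\ \Pi_0(d\theta''),\qquad J=J(\theta,\theta''),
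\end{equation}
where $Z_t=\int\prod_{i\le t}(p_i/q_{\emptyset,i})\,d\Pi_0$. The process $1/Z_t$ is a likelihood-ratio martingale with mean one, so $\PP(Z_t<N^{-\kappa})\le N^{-\kappa}$.

Fix a separated true $\theta$. Condition on a history in $\mathcal G_{i-1}$ for which $\theta$ is plausible at $i-1$. We claim that there is $\alpha\in(0,1]$, independent of $c_1$, such that for large $N$,
\begin{equation}\label{eq:onestep}
\E\Big[\one_{\mathcal G_i^-}\frac{p_i(\theta'')}{q_{J,i}}\Big]\le e^{3\varsigma},\qquad
\E\Big[\one_{\mathcal G_i^-}\Big(\frac{q_{J,i}}{q_{\emptyset,i}}\Big)^\alpha\Big]\le\big(e^{3\varsigma}(1+\gamma)^{|J|/L}\big)^\alpha .
\end{equation}
The first bound is claimed for $\theta''$ plausible at $i-1$ and $J=J(\theta,\theta'')$. The second is claimed for every $J$.

On $\mathcal G_i^-$, both integrands are at most $C(1+|Y_i|^2)^2\le C\lambda^4$, so rare events contribute $o(1)$. Outside them, Lemma~\ref{lem:slot} gives
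\[
Y_i=U_i(v)+W+O\big((1+|W|)/\lambda\big),\qquad p_i(\theta'')=\varphi_1(Y_i-U_i(v''))+O(1/\lambda),
\]
where $W\sim\CN(0,1)$ is independent of the draw. The tail bound in that lemma gives uniform integrability. It therefore suffices to check (\ref{eq:onestep}), with strict inequality, in each subsequential Gaussian limit, where $Y=U(v)+W$.

In such a limit, $U(v-v_J)$ has variance $V_J-1$ and is independent of $(U(v_J),U(v''))$. This holds because no path outside $J$ is close to another path of $\theta$ or to a path of $\theta''$. Given that pair, $Y$ has density $\varphi_{V_J}(\cdot-U(v_J))\le q_J(\cdot,U(v_J))/(1-\varsigma)$. The first expectation is thus at most $1/(1-\varsigma)\le e^{2\varsigma}$.

For the second, Gibbs' inequality gives $\E\log q_J\le-\log(\pi eV_J)$. Since $Y\sim\CN(0,V_\emptyset)$, we also have $\E\log q_\emptyset\ge-\log(\pi eV_\emptyset)-2\varsigma$. By concavity of the logarithm,
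\[
\E\log\frac{q_J}{q_\emptyset}\le\log\frac{V_\emptyset}{V_J}+2\varsigma\le\frac{|J|}L\log(1+\gamma)+2\varsigma .
\]
As $\alpha\to0$, $\alpha^{-1}\log\E(q_J/q_\emptyset)^\alpha$ tends to the left side. The limiting law depends only on $\gamma$ and $|J|/L$, so a small $\alpha$ proves the claim.

Now iterate (\ref{eq:onestep}) over $i\le t$. We have $(1+\gamma)^{t/L}\le M^{1-\delta}$. By the second bound and Markov's inequality, the probability that $\mathcal G_t^-$ holds, $\theta$ is plausible, and
\[
\prod_{i\le t}\frac{q_{J,i}}{q_{\emptyset,i}}>N^{2\kappa}M^{(1-\delta)|J|}\quad\text{for some }J
\]
is at most $2^LN^{-\alpha\kappa}$. Discard this event, the event $Z_t<N^{-\kappa}$, and the event that $\theta$ is not separated. Discarding implausible $\theta$ and $\theta''$ costs a further $2N^{-10}$. By (\ref{eq:bayes}), the first bound in (\ref{eq:onestep}), and (\ref{eq:overlap}), the remaining part of $\E[\one_{\mathcal G_t^-}\Pi_t(\mathcal A_\theta)]$ is at most
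\[
N^{4\kappa}\Big(N^{-1/5}+\sum_{J\ne\emptyset}(C\lambda^2M^{-\delta})^{|J|}\Big)\le N^{-\kappa}.
\]
The lemma follows with $c_0=\alpha\kappa/2$.
\end{proof}

Choose $c_1=\min(c_0/3,1/100)$. We bound the probability that the first failure of (G1)--(G3) occurs at a time $t\le n_0$. For (G1), it is at most $N^{-c}$ by Lemma~\ref{lem:slot}, applied to the true $\theta$. For (G2), it is at most $N^{-9}$ by Markov's inequality. If (G3) fails for some $k$, then the set
\[
\{\|k\cdot(\boldsymbol\omega-\boldsymbol\omega'')\|_{\mathbb T}\le2N^{-1/4}\}
\]
has $(\Pi_t\otimes\Pi_t)$-mass above $N^{-2c_1}$. By (\ref{eq:prior}) and Lemma~\ref{lem:spread}, this occurs together with $\mathcal G_t^-$ with probability at most $|\mathcal K|N^{2c_1-c_0}\le N^{-c}$. Since $n_0=O(\lambda)$, we conclude that $\PP(\mathcal G_{n_0})\to1$.

\subsection{Before Lock-On}

Let $t\le n_0$, and let $\theta''\sim\Pi_{t-1}$ be a further draw. Apply Lemma~\ref{lem:spread} at time $t-1$ to $\{J(\theta,\theta'')\ne\emptyset\}$, or use the prior if $t=1$. With probability $1-o(1)$, both parameters are separated and $J(\theta,\theta'')=\emptyset$. On this event $\|v-v''\|^2/N=2+o(1)$. As $\|v\|_\infty\le\sqrt L$, we get $\mathsf e_t=\E\|v-v''\|^2/(2N)\to1$. Lemma~\ref{lem:slot} gives the convergence in law
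\begin{equation}\label{eq:limit}
(U_t(v),U_t(v''),Y_t)\to(U,U'',U+W),
\end{equation}
with $U,U''\sim\CN(0,\gamma)$ and $W\sim\CN(0,1)$ independent. This proves (a).

Let $\hat\theta$ round $\omega_l$, $\chi_l$ and $\arg\phi_l$ down to multiples of $1/(N\lambda)$, $1/(N^2\lambda)$ and $1/\lambda$. Then
\[
\|v-\hat v\|_\infty\le C/\lambda,\qquad H(\hat\theta)\le L\log M+O(\log\lambda).
\]
By Lemma~\ref{lem:slot}(ii), (\ref{eq:limit}) also holds with $\hat v,\hat v''$ in place of $v,v''$.

Put $\hat{\mathcal I}_t=I(\hat\theta;\F_t\mid\F_{t-1})$. This is the relative entropy of the law of $(\F_t,\hat\theta)$ with respect to that of $(\F_t,\hat\theta'')$. By data processing, it is at least the relative entropy between the laws of $(U_t(\hat v),Y_t)$ and $(U_t(\hat v''),Y_t)$. Relative entropy is lower semicontinuous under weak convergence. Hence, uniformly for $t\le n_0$,
\[
\hat{\mathcal I}_t\ge I(U;U+W)-o(1)=\log(1+\gamma)-o(1).
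\]
Subtracting from $H(\hat\theta)$ gives $\sum_{t>T_{\rm TS}}\hat{\mathcal I}_t\le\delta L\log M+o(\lambda)$. The left side does not depend on $\delta$, which was arbitrary. Therefore
\begin{equation}\label{eq:left}
\sum_{t>T_{\rm TS}}\hat{\mathcal I}_t=o(\lambda).
\end{equation}

\subsection{After Lock-On}

By (\ref{eq:chain}) and (\ref{eq:quant}), $\sum_t\mathcal I_t=O(\lambda)$. Together with (\ref{eq:left}), this provides a slot $t\in(T_{\rm TS},(1+\delta)T_{\rm TS}]$ with
\begin{equation}\label{eq:slot}
\hat{\mathcal I}_t=o(1),\qquad\mathcal I_t=O(1).
\end{equation}
We show that $\mathsf e_t\to0$ at this slot. This suffices, since $\mathsf e_t$ is nonincreasing.

\emph{Step 1: the direction of differentiation.} Let $\theta''\sim\Pi_{t-1}$ be a further draw. Put $d=v-v''$ and $e=\Delta-d$, with $\Delta$ as in (\ref{eq:Delta}). Let $d^\circ,e^\circ,\Delta^\circ$ be their conditional means given $(\F_{t-1},\hat\theta,\hat\theta'')$. Then
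\[
\|d^\circ\|_\infty\le C,\qquad\|d-d^\circ\|_\infty\le C/\lambda,\qquad\Delta^\circ=d^\circ+e^\circ=\epsilon^{-2}\Sigma_{t-1}d^\circ .
\]
By (\ref{eq:E}), $\|e\|^2$ and $\|e^\circ\|^2$ have $L^3$ norms $O(\lambda)$. Since $h'$ has the law of $h$, we have $\E|h_n'|^{-3/2}\le C$, so $\max_n|h_n'|^{-1}$ has $L^{3/2}$ norm $O(N^{2/3})$. Define $\mathsf H$ as in Appendix~\ref{app:null} with $g=h'$. H\"older's inequality gives
\begin{equation}\label{eq:Herr}
\E\|\mathsf H(\Delta,\Delta^\circ)-\mathsf H(d^\circ,d^\circ)\|\le C\,\E\sum_n\frac{\lambda^{-1}+\lambda|e_n|^2+\lambda|e_n^\circ|^2}{|h_n'|}=o(N).
\end{equation}
The trace $G=\sum_n|d_n^\circ|^2/|h_n'|$ of $\mathsf H(d^\circ,d^\circ)$ has $L^{3/2}$ norm $O(N)$.

\emph{Step 2: the two predictions have almost the same law.} Let $\zeta_1=\mu_{t-1}(v)^\HH x_t/s$ and $\zeta_2=\mu_{t-1}(v'')^\HH x_t/s$. Let $\mathcal E_0$ be generated by $\F_{t-1}$ and the policy's draw in slot $t$, and let $\mathcal E$ be generated by $\mathcal E_0,\hat\theta,\hat\theta''$. The variables $\zeta_1,\zeta_2$ are independent given $\mathcal E$ and i.i.d.\ given $\mathcal E_0$.

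For an independent $W\sim\CN(0,1)$, let $p_i$ and $p$ be the densities of $\zeta_i+W$ given $\mathcal E$ and $\mathcal E_0$, respectively. Since $s_t\le s$, the variable $\zeta_1+W$ can be produced by adding noise to $\overline{Y_t}$. Data processing gives
\[
\E\,\mathrm{KL}(p_i\|p)\le\hat{\mathcal I}_t,\qquad\E[\mathrm h(p)-\log(\pi e)]\le\mathcal I_t,
\]
where $\mathrm h(p)\ge\log(\pi e)$ is the differential entropy. By (\ref{eq:slot}) and Pinsker's inequality, the bounded variable $\tau=\|p_1-p\|_1+\|p_2-p\|_1$ tends to zero in probability. Moreover,
\[
\rho:=\E[\varphi_3(\zeta_1-\zeta_2)\mid\mathcal E_0]\ge\tfrac23\E[\varphi_2(\zeta_1-\zeta_2)\mid\mathcal E_0]=\tfrac23\int p^2\ge\tfrac23e^{-\mathrm h(p)},
\]
so $1/\rho=O_P(1)$.

We have $\varphi_3=\varphi_1*\varphi_1*\varphi_1$. For any derivative $\partial$ of order one or two, it follows that
\[
\E[\partial\varphi_3(\zeta_1-\zeta_2)\mid\mathcal E]=\iint\partial\varphi_1(y-y')\,p(y)p(y')\,dy\,dy'+O(\tau).
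\]
For the gradient, the integral vanishes by oddness. For minus the Hessian, it equals $\int\xi\xi^\top|\hat p(\xi)|^2\,\mathsf m(d\xi)$. Here $\hat p$ is the characteristic function of $p$, and $\mathsf m$ is the Gaussian spectral measure of $\varphi_1$ on $\mathbb R^2$. We have $|\hat p|\le1$ and $\int|\hat p|^2d\mathsf m=\rho$. Any strip of width $c\rho$ has $\mathsf m$-mass at most $\rho/2$, so this matrix is at least $c\rho^3I_2$.

\emph{Step 3: the Stein identity.} Apply (\ref{eq:stein}) given $(\F_{t-1},\theta,\theta',\theta'')$, with $g=h'$, $\Delta'=\Delta^\circ$ and $\psi(f)=-s\nabla\varphi_3(f/s)$, and then average. Here $f/s=\zeta_1-\zeta_2$. Both $\Xi$ and $\mathsf H(d^\circ,d^\circ)$ are $\mathcal E$-measurable, and $\E|\Xi|^2\le\E\|d^\circ\|^2/\epsilon^2\le CN$. By (\ref{eq:Herr}) and Step 2,
\[
c\,\E[\rho^3G]\le C\,\E[\tau G]+Cs\,\E[\tau|\Xi|]+o(N)=o(N).
\]
Thus $G=o_P(N)$. Cauchy--Schwarz gives $\|d^\circ\|_1^2\le G\|h'\|_1=o_P(N^2)$, and so $\|d\|_1=o_P(N)$. Since $\|d\|_\infty\le2\sqrt L$, we obtain $\mathsf e_t=\E\|d\|^2/(2N)\to0$.

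\emph{Step 4: the gain.} Now let $(1+\delta)T_{\rm TS}\le t\le\sqrt N$. Write $h=\mu_{t-1}(v)+\Sigma_{t-1}^{1/2}z^{(1)}$ and $h'=\mu_{t-1}(v')+\Sigma_{t-1}^{1/2}z^{(2)}$. The vectors $z^{(1)},z^{(2)}$ are i.i.d.\ standard Gaussians, independent of $(\F_{t-1},v,v')$. The matrix $\epsilon I_N-\Sigma_{t-1}^{1/2}$ has rank below $t$ and norm at most $\epsilon$. With (\ref{eq:E}) and $\mathsf e_t\to0$, this gives
\[
\E\|h-v-\epsilon z^{(1)}\|^2+\E\|h'-v-\epsilon z^{(2)}\|^2=o(N).
\]
The entries of $v+\epsilon z^{(2)}$ have bounded densities, and $|\ph(\zeta+\varepsilon)-\ph\zeta|\le2\min(1,|\varepsilon/\zeta|)$. Hence $\E\|x_t-\ph(v+\epsilon z^{(2)})\|^2=o(N)$. The law of large numbers given $v$, followed by (\ref{eq:avg}) for the prior, yields
\[
\frac{x_t^\HH h}N=\frac1N\sum_n\overline{m(v_n)}v_n+o_P(1)=A_{\rm TS}+o_P(1).
\]
This proves (b).

\subsection{Random Probing}

Uniform phases are obtained by taking $h'=g=\epsilon\tilde z$ in place of (\ref{eq:draw}). Lemma~\ref{lem:slot} then holds with $\beta=1$. Indeed, there is no correction $Xw$, Hoeffding's inequality bounds $|x_i^\HH x_t|$, and the terms of $U_t$ are centered and circular. The proofs of Lemma~\ref{lem:spread}, of (a) and of (\ref{eq:left}) use the policy only through Lemma~\ref{lem:slot}. In Steps 1--3, we still have $\E|h_n'|^{-3/2}\le C$ and $\|h'\|_1=O_P(N)$. The score is now $\Xi=(\Delta^\circ)^\HH h'/\epsilon^2$, and $\E|\Xi|^2\le CN$ because $\|\Delta^\circ\|\le\|d^\circ\|$. This proves (c).

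\section{Proof of Corollary \ref{cor:exact}}\label{app:exact}

The law of large numbers and (\ref{eq:avg}) give $\|h\|_1/N\to A_*$ in probability. Normalize the power loss in one slot by $N^2$, and the rate loss by $\eta\log_2N$. Since $\sigma$ is bounded below, both lie between $0$ and $C(1+\|h\|^2/N)$, so they are uniformly integrable.

For $t\le(1-\delta)T_{\rm TS}$, Theorem~\ref{thm:lock}(a) shows that $(\sigma^2+|x_t^\HH h|^2)/N$ is bounded above and away from zero in probability. The lower bound comes from $\sigma^2$ if $\nu>0$, and from the limit law of $y_t/s$ if $\nu=0$. The normalized losses therefore tend to $A_*^2$ and $1$. For $t\ge(1+\delta)T_{\rm TS}$, part (b) shows that they tend to $A_*^2-A_{\rm TS}^2$ and $0$. The slots in between contribute $O(\delta\log N)$. Summing and letting $\delta\to0$ proves both formulas.

By part (c) and a diagonal argument, some training length $n=(1+o(1))T_{\rm RP}$ gives $\E\|v-\tilde v\|^2=o(N)$, where $\tilde v=\E[v\mid\F_n]$. During training, $x_t$ is independent of $h$ and $x_t^\HH h/\sqrt N$ tends in law to $\CN(0,1+\epsilon^2)$. The normalized rate loss thus tends to one. Afterwards $x=\ph(\tilde v)$, and (\ref{eq:E}) gives $\E|x^\HH(h-v)|^2\le N\epsilon^2(n+1)$. Hence $x^\HH h=\|v\|_1+o_P(N)$. Since $\|v\|_1\ge\|v\|^2/\sqrt L=(1+o_P(1))N/\sqrt L$, the normalized rate loss tends to zero.

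\end{document}
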